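# Crime Detection When the Criminals Also Send Tips: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study crowdsourced crime detection when a fixed fraction $\alpha$ of the houses belong to a gang. Every house sends one signed tip. Innocent citizens draw their tips independently from a common unknown distribution. A criminal house expects at least $a$ of these tips, an innocent house at most $b$, where $1\le b<a$, and no house more than a constant. The gang chooses its own tips adversarially, but without seeing the others. The police must name one criminal. We show that for small $\alpha$ this problem has a sharp threshold at $a_c=1.278\ldots$, the root of $(a-1)e^a=1$. If $a>a_c$ and $\alpha$ is small enough, the error probability can be made to vanish as the city grows, however small the gap $a-b$. If $a<a_c$ and $\alpha$ is small enough, we construct a gang that keeps the error of every rule bounded away from zero. For $a\ge2$, detection succeeds at every feasible $\alpha$. Rules that only count tips have nonvanishing error for every $a$.

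**Keywords.** Crowdsourcing; organized crime; minimax lower bounds; sharp thresholds; branching processes.

## 1 Introduction

A tip line is open to everyone, including the people it is meant to catch. The members of a large gang can agree to accuse one innocent house, which then becomes the most suggested. But they cannot stop other citizens from accusing them. Can the police use the tips about the tipsters to find a criminal? And how little may the honest citizens know before this becomes impossible?

Pimentel-Alarcón and Solís-Lemus [1] formalized detection from tips and analyzed the rule that selects the most suggested house. Their Theorem 2 allows for organized crime. With $k$ liars and $m$ honest citizens, it asks that one criminal house expect about $k+\sqrt{2m\log(n/\epsilon)}$ more honest tips than any other of the $n$ houses, where $\epsilon$ is the error probability. For a gang of linear size, this margin is linear in $n$.

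Lying agents also appear in fault diagnosis [2] and corruption detection [3, 4, 5]. There, agents report on their neighbors in a known graph, and honest reports are exact or can be repeated to reduce noise. In community detection, an adversary can shift the recovery threshold [6], and there are methods that tolerate corrupted nodes [7]. These results do not cover our setting, where each citizen speaks once, most honest tips may be wrong, and the goal is to expose a liar.

In this paper we determine how far the margin in [1] can be reduced. We consider a gang of linear size, one signed tip per house, bounded expected counts, no geographic dependency, and criminals who do not see the honest tips. Any fixed positive margin suffices if each criminal expects two honest tips. As the gang's share of the city tends to zero, the exact requirement becomes $1.278\ldots$ tips. To our knowledge, both sides of this threshold are new. We use the method of local weak convergence [8], and sign-alternating Poisson statistics in the spirit of Good and Toulmin [9].

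**Organization of the Paper.** Section 2 gives the model and the results, and Section 3 the proofs. Section 4 contains numerical examples, and Section 5 discusses limitations.

## 2 Model and Main Results

There are $n$ houses with one citizen each. Fix $\alpha\in(0,1)$ and $0\le b<a<A$ with $a>1$, and put $\gamma:=\alpha/(1-\alpha)$. A *city* consists of the following.

- A set $C$ of $k$ criminals, with $|k-\alpha n|\le n^{2/3}$. The other $m:=n-k$ citizens are innocent.
- A probability vector $p$ on the houses. Its *rates* $\lambda_v:=mp_v$ satisfy $a\le\lambda_v\le A$ for $v\in C$ and $\lambda_v\le b$ for $v\notin C$.
- An arbitrary tip $f(c)\ne c$ for each $c\in C$.

We assume throughout that $a\gamma<1<b+A\gamma$, so that cities exist for large $n$. In particular, $\gamma<1$.

Each innocent citizen $i$ independently suggests a house $F(i)$ drawn from $p$, and each criminal $c$ suggests $F(c)=f(c)$. Thus $\lambda_v$ is the expected number of honest tips about $v$. This is the basic model of [1], with the criminals choosing their own tip distributions as in [1, Section 5].

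The police know $\alpha,a,b,A$, but not $C$, $p$ or $f$. They observe the map $F$ and select a house $\hat h$, possibly at random. The minimax error is
$$\mathrm{err}_n:=\inf_{\hat h}\ \sup_{\text{cities}}\ \mathsf P(\hat h\notin C).$$
Randomized gangs are mixtures of cities, so they are covered as well.

Our main result locates the point where reliable detection becomes possible. It assumes $b\ge1$, which is forced if cities are to exist for all small $\alpha$.

**Theorem 1.** *Let $a_c=1.278\ldots$ solve $(a-1)e^a=1$, and fix $1\le b<a<A$.*

*(i) If $a>a_c$, then $\mathrm{err}_n\to0$ for every sufficiently small $\alpha>0$.*

*(ii) If $a<a_c$, then $\liminf_n\mathrm{err}_n>0$ for every sufficiently small $\alpha>0$.*

*In both parts, how small $\alpha$ must be depends only on $a$.*

Intuitively, the police look for a statistic whose mean lies in $[-1,1]$ for every criminal, whatever the gang does, and equals a large $N$ for a random innocent. Multiplying its negative over the accusers of a house and rescaling gives a new such statistic. For small $\alpha$, this replaces $N$ by about $e^{(a-1)(N+1)}$, an iteration that diverges exactly when $a>a_c$. Below $a_c$, a related series converges and gives the gang a disguise.

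### 2.1 Larger gangs

The next theorem gives explicit conditions at a given $\alpha$.

**Theorem 2.** *(i) If $a\ge2$, then $\mathrm{err}_n\to0$.*

*(ii) Let $\Delta:=a-1+a\gamma$. If $b>1-a\gamma$ and $\gamma+\Delta e^{\Delta}<1/e$, then $\liminf_n\mathrm{err}_n>0$.*

### 2.2 Anonymous tips

The positive results use the identity of each tipster, and counts alone are not enough.

**Theorem 3.** *Suppose $b>1-a\gamma$. Every rule that sees only the number of tips received by each house has worst-case error at least $1/(a+2)-o(1)$.*

## 3 Proofs

### Trees of accusers

Call $u\ne v$ an *accuser* of $v$ if $F(u)=v$, and let $x_v$ be the number of criminal accusers of $v$. The rates sum to $m$ and the gang has $k$ tips, so
$$\frac1m\sum_{i\notin C}\lambda_i\le1-a\gamma+o(1),\qquad \frac1m\sum_{i\notin C}x_i\le\gamma+o(1).\tag{1}$$

Delete the tip of $v$. The citizens from which $v$ can be reached by following tips then form a tree $T_v$ rooted at $v$. The *skeleton* $s_v$ is the subtree formed by $v$ and the criminals who reach $v$ through criminals only. It is determined by $(C,f)$, and we mark its vertices with their rates. A *criminal skeleton* is any finite rooted tree marked with rates in $[a,A]$.

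The *$(r,L)$-view* of a rooted tree is the unmarked shape found by exploring $r$ generations from the root. A vertex with more than $L$ children is recorded as overfull and is not expanded. A function of rooted trees is *local* if it depends only on the $(r,L)$-view, for some $r$ and $L$. Local functions are bounded.

Given a city and a marked tree $s$, define a random tree $\mathcal T(s)$ recursively. Each vertex $u$ of $s$ independently receives a Poisson$(\lambda_u)$ number of *extra* children. Each extra child is the root of an independent copy of $\mathcal T(s_i)$, with $i$ a fresh uniformly random innocent. For local $\varphi$, put
$$X_s(\varphi):=\mathsf E\,\varphi(\mathcal T(s)),\qquad Y(\varphi):=\frac1m\sum_{i\notin C}X_{s_i}(\varphi).$$

**Lemma 1.** *Let $\varphi$ be local. Then $\mathsf E\,\varphi(T_v)=X_{s_v}(\varphi)+o(1)$, uniformly over houses and cities. Changing one tip changes $\varphi(T_v)$ for a bounded number of houses $v$.*

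*Proof.* Exploring an $(r,L)$-view examines the accusers of boundedly many vertices, and reveals a bounded expected number of innocent tips. When $u$ is examined, its criminal accusers are given by $f$. Each unrevealed innocent independently suggests $u$ with conditional probability $p_u(1+O(1/n))$, because all probabilities are at most $A/m$. So the innocent accusers of $u$ can be coupled, with failure probability $o(1)$, to a Poisson$(\lambda_u)$ number of independent uniform innocents.

Distinct innocents have disjoint skeletons, and at most one of these contains $v$. Hence the exploration meets a repeated vertex with probability $o(1)$. This proves the first claim.

For the second, the tip of $i$ only affects the views at the $r$ houses that follow $i$, before or after the change. □

If the root of $T$ has $d$ children, with subtrees $T^1,\dots,T^d$, define
$$\Pi_L\varphi(T):=\mathbf 1\{d\le L\}\prod_{l=1}^d\varphi(T^l).$$
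This is local whenever $\varphi$ is.

**Lemma 2.** *Let $s$ have root rate $\lambda\le A$, and let the subtrees below its root be criminal skeletons $s^1,\dots,s^x$. Then*
$$X_s(\Pi_L\varphi)=\prod_{l=1}^xX_{s^l}(\varphi)\sum_{0\le j\le L-x}e^{-\lambda}\frac{(\lambda Y(\varphi))^j}{j!}.\tag{2}$$
*For fixed $\varphi$ and $\theta<1$, as $L\to\infty$,*
$$X_s(\Pi_L\varphi)\to e^{\lambda(Y(\varphi)-1)}\prod_{l=1}^xX_{s^l}(\varphi),\tag{3}$$
*uniformly over all cities and all such $s$ with $|X_{s^l}(\varphi)|\le\theta$ for every $l$.*

*Proof.* Condition on the number of extra children of the root to get (2). The error in (3) is at most $\theta^x\sum_{j\ge0,\,j>L-x}(A\|\varphi\|_\infty)^j/j!$. This is uniformly small, both when $x\ge L/2$ and when $x<L/2$. □

The *profile* of a city lists, for every $r$, $L$ and $(r,L)$-view, the expected fraction of houses with that view. It is a point of the compact space $[0,1]^{\mathbb N}$, on which we fix a metric. By Lemma 1 and the bounded differences inequality [10], the observed fractions are within $o(1)$ of the profile with probability $1-o(1)$, uniformly over cities.

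A sequence of cities with $n\to\infty$ *approaches* $\mu$ if its profiles converge to $\mu$. We then call $\mu$ a *limit profile* and write $\mu(\varphi):=\lim\frac1n\sum_v\mathsf E\,\varphi(T_v)$. Different gangs may produce the same $\mu$, so everything the police use must depend on $\mu$ alone.

### Detectors

Fix a limit profile $\mu$. A local function $\psi$ is a *detector* if, along every sequence approaching $\mu$ and for all large $n$,
$$0\le X_s(\psi)\le1\quad\text{for every criminal skeleton }s.$$
Its *strength* is $R:=(\mu(\psi)-\alpha)/(1-\alpha)$. Splitting $\mu(\psi)$ into innocents and criminals and using Lemma 1 gives
$$R-o(1)\le Y(\psi)\le R+\gamma+o(1).\tag{4}$$

**Lemma 3.** *Under the hypotheses of Theorem 1(i) or Theorem 2(i), every limit profile has detectors of arbitrarily large strength.*

*Proof.* The constant $1$ is a detector of strength $1$. Let $\psi$ be any detector of strength $R\ge1$. For $\sigma\in\{2/3,\,2\}$ and $0<\theta<1$, put
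$$\varphi:=\theta(1-\sigma\psi),\qquad \chi:=e^{a\sigma R}\,\Pi_L\varphi.$$
Take $\theta$ close to $1$ and then $L$ large. By (3), up to an arbitrarily small uniform error, $X_s(\chi)$ equals
$$e^{\sigma(aR-\lambda Y(\psi))}\prod_{l=1}^xX_{s^l}(\varphi).\tag{5}$$
If $s$ is a criminal skeleton, (4) shows that the exponential is at most $1+o(1)$.

For $\sigma=2/3$, each factor of the product lies in $[\theta/3,1]$. So $\chi$ is a detector after an arbitrarily small affine adjustment. By (1), (4) and Jensen's inequality, the average of (5) over the innocents is at least
$$(\theta/3)^\gamma\exp\big(\tfrac23[aR-(1-a\gamma)(R+\gamma)]\big)-o(1).$$
Applying (4) to the new detector, its strength is at least
$$g_1(R):=3^{-\gamma}\exp\big(\tfrac23[(a-1)R+\gamma(aR-1)]\big)-\gamma,$$
up to an arbitrarily small loss.

For $\sigma=2$, each factor lies in $[-1,1]$. So $(1+\chi)/2$ is a detector after a similar adjustment. The product in (5) is empty for all but a fraction $\gamma+o(1)$ of the innocents. By Jensen's inequality, the average of $e^{-2\lambda_iY(\psi)}$ over the innocents is at least $e^{-2(R+\gamma)}-o(1)$. The new strength is therefore at least
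$$g_2(R):=\tfrac12+\tfrac12e^{2aR}\big(e^{-2(R+\gamma)}-2\gamma\big)-\gamma,$$
again up to an arbitrarily small loss.

If the strengths had a finite supremum $R$, continuity would give $\max\{g_1(R),g_2(R)\}\le R$. We rule this out for every $R\ge1$, using $e^t\ge et$.

Suppose $a\ge2$. Then $\gamma<1/2$, so $3^{-\gamma}(1+\gamma)\ge\sqrt3/2$. The bracket in $g_1$ is at least $(1+\gamma)R$. Hence
$$g_1(R)\ge\frac{e}{\sqrt3}R-\frac12>R.$$

Suppose instead that $a>a_c$. We have $g_1(R)\ge\frac13e^{2(a-1)R/3}-1$, which exceeds $R$ for all $R$ beyond some $R_1(a)$. On $[1,R_1]$, the function $g_2$ converges uniformly to $(1+e^{2(a-1)R})/2$ as $\gamma\to0$. This limit exceeds $R$, because
$$e^{2(a-1)R}=e^{a-1}e^{(a-1)(2R-1)}\ge(a-1)e^a(2R-1)>2R-1.$$
So $g_2(R)>R$ on $[1,R_1]$ once $\gamma$ is small enough in terms of $a$. □

The next two lemmas keep the hypotheses of Lemma 3.

**Lemma 4.** *Along every sequence approaching $\mu$, the empirical distribution of the pairs $(\lambda_v,x_v)$ converges weakly to a law $\nu$ that depends only on $\mu$.*

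*Proof.* These distributions are tight, since $\lambda_v\le A$ and $\sum_vx_v\le n$. Let $\nu$ be a subsequential limit. Take detectors $\psi_j$ of strengths $R_j\to\infty$. For $z\in(0,1)$ and $t>0$, put $\varphi_j:=z+t\psi_j/R_j$.

On criminal skeletons, $X_s(\varphi_j)\in[z,z+t/R_j]$. By (4), $Y(\varphi_j)=z+t+O(1/R_j)+o(1)$. Lemmas 1 and 2 give
$$\lim_{j\to\infty}\lim_{L\to\infty}\mu(\Pi_L\varphi_j)=\int e^{\lambda(z+t-1)}z^x\,d\nu(\lambda,x).$$
The left side depends only on $\mu$. By uniqueness of generating functions and Laplace transforms, the integrals on the right determine $\nu$. □

### Proof of Theorems 1(i) and 2(i)

A *scoring* assigns a bounded score $q_v(F)\ge0$ to each house, in such a way that changing one tip changes a bounded number of scores. The police will select a house with probability proportional to its score.

**Lemma 5.** *Fix $\epsilon\in(0,1)$. Every limit profile $\mu$ has a scoring such that, along every sequence approaching $\mu$,*
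$$\liminf\frac1n\,\mathsf E\Big[\epsilon\sum_vq_v-\sum_{v\notin C}q_v\Big]>0.\tag{6}$$

*Proof.* Let $u_D$ and $w_D$ be the limits of $1/n$ times the expected numbers of criminals and of innocents with exactly $D$ accusers. Since $b<a$, Lemmas 1 and 4 show that these limits exist and depend only on $\mu$. Their generating functions are
$$G_C(z):=\sum_Du_Dz^D=\int_{\lambda\ge a}e^{\lambda(z-1)}z^x\,d\nu,\qquad G_I(z):=\sum_Dw_Dz^D=\int_{\lambda\le b}e^{\lambda(z-1)}z^x\,d\nu.$$
The expected number of self-tips is at most $1$. So the limiting fraction of tips that go to houses with at least $D$ accusers is
$$\tau_D:=1-\sum_{d<D}d\,(u_d+w_d).$$

*Case 1: $\epsilon\tau_D>A\tau_{D-1}/(D-1)$ for some $D\ge2$.* Here the gang concentrates its tips so much that it exposes itself. Let $q_v=1$ if $v$ accuses a house with at least $D$ accusers, and $q_v=0$ otherwise. The expected total score is $n(\tau_D+o(1))$. The innocents contribute at most
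$$\sum_{i\notin C}\sum_vp_v\,\mathsf P(v\text{ has at least }D-1\text{ accusers other than }i)\le\frac{An(\tau_{D-1}+o(1))}{D-1}.$$
This gives (6).

*Case 2: $u_D/w_D\to0$ along a sequence $D\to\infty$ with $w_D>0$.* Here some citizens are recognizably innocent, and we use them as witnesses. Take $D_1<\dots<D_j$ in that sequence and put $y_l:=w_{D_l}/(1-\alpha)$. Let $q_v$ be the indicator that the root of $T_v$ has at most $j+2$ children and, for each $l$, a child with exactly $D_l$ children. By Lemma 1 we may compute in $\mathcal T(s_v)$.

At least $2k/3$ criminals have $x_v\le2$. Each of them scores if it has exactly $j$ extra children, one of each required kind. So the criminals' expected total, divided by $n$, is asymptotically at least
$$\tfrac{2\alpha}{3}e^{-A}a^j\,y_1\cdots y_j.\tag{7}$$

If an innocent scores, then either extra children supply all $j$ kinds, or there is a largest kind $l$ that they do not supply. In the latter event, a criminal child supplies kind $l$ and, independently, extra children supply all larger kinds. Each criminal accuses only one house. So the innocents' expected total, divided by $n$, is asymptotically at most
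$$b^jy_1\cdots y_j+\sum_{l=1}^ju_{D_l}\prod_{l'>l}(b\,y_{l'}).\tag{8}$$
The ratio of (8) to (7) is at most
$$\frac{3e^A}{2\alpha}\Big[\Big(\frac ba\Big)^j+\sum_{l=1}^j\frac{u_{D_l}/y_l}{y_1\cdots y_{l-1}}\Big].$$
Choose $j$ large, and then choose $D_1,D_2,\dots,D_j$ in this order, to make the ratio less than $\epsilon$. This gives (6).

*Case 3: neither of the above.* Since Case 1 fails and $\tau_1=1$, we have $D(u_D+w_D)\le\tau_D\le(A/\epsilon)^{D-1}/(D-1)!$. Hence
$$\Lambda:=\limsup_{z\to\infty}\frac{\log G_C(z)}{z}\in[a,A/\epsilon].$$
Since Case 2 fails, $w_D=O(u_D)$ as $D\to\infty$. Therefore $G_I(z)\le e^{(\Lambda+o(1))z}$.

By Lemma 3, take a detector $\psi$ of strength $R$ with $(a-b)R>\Lambda$. Put $B:=\|\psi\|_\infty$, and for $t>0$ let
$$q_v:=\Pi_L\big(t(B+\psi)\big)(T_v)\ge0.$$
Each criminal child contributes a factor in $[tB,t(B+1)]$ to (2). By (4), each extra child contributes a factor between $t(B+R)-o(1)$ and $t(B+R+1)$.

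For every $L$, the innocents' expected total, divided by $n$, is thus asymptotically at most $e^{btR}G_I(t(B+1))$. The corresponding lower bound for the criminals increases, as $L\to\infty$, to at least $e^{atR}G_C(tB)$.

Choose $t\to\infty$ so that $tB$ realizes the limit superior defining $\Lambda$. The ratio of the two bounds is then at most
$$\exp\big(t[\Lambda-(a-b)R+o(1)]\big)\to0.$$
Fixing a large such $t$, and then a large $L$, gives (6). □

It remains to combine these scorings into one rule. For each limit profile $\mu$ there is a $\delta_\mu>0$ with the following property: in every city with $n>1/\delta_\mu$ and profile within $3\delta_\mu$ of $\mu$, the expectation in (6) is at least $\delta_\mu n$. Otherwise some sequence approaching $\mu$ would contradict Lemma 5.

The set of limit profiles is compact. Cover it by finitely many open balls with centers $\mu$ and radii $\delta_\mu$. For large $n$, every city has its profile in one of these balls. The police pick one of the centers $\mu$ that lies within $2\delta_\mu$ of the observed fractions, and use its scoring. If there is no such center, or all scores vanish, they select any house.

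With probability $1-o(1)$, uniformly over cities, such a center exists and the true profile is within $3\delta_\mu$ of it. By the bounded differences inequality, the bracket in (6) is within $o(n)$ of its mean, with probability $1-o(1)$, for all the finitely many scorings at once. On these events the chosen scoring satisfies $\sum_{v\notin C}q_v<\epsilon\sum_vq_v$.

Thus $\limsup\mathrm{err}_n\le\epsilon$, and $\epsilon$ was arbitrary. □

### Proof of Theorems 1(ii) and 2(ii)

If $a<a_c$, then $(a-1)e^{a-1}<1/e$. So Theorem 1(ii) follows from Theorem 2(ii), which we now prove.

Put $\eta:=1-a\gamma$, so that $\Delta=a-\eta$. We construct a random city whose criminal and innocent rates are $a+o(1)$ and $\eta+o(1)$. This suffices: all hypotheses are strict inequalities, so we may run the construction with a slightly larger $a$ to obtain admissible rates.

**The disguise.** In this proof, skeletons are unmarked rooted trees. Write $|s|$ for the number of vertices of $s$, $\mathrm{aut}(s)$ for its number of automorphisms, and $s^1,\dots,s^x$ for the subtrees below its root. Set
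$$\kappa:=\gamma+\Delta e^\Delta<1/e,\qquad \theta:=\Delta e^\Delta/\kappa<1,\qquad M(s):=\kappa^{|s|}.$$
For $c_0,c_1\ge0$ with $c_0+c_1\le1$, define recursively
$$S(s):=e^\Delta\Big[c_0\prod_l\big(-\Delta S(s^l)\big)+c_1\prod_lM(s^l)\Big],\qquad h:=M+\Delta S.\tag{9}$$
By induction, $\Delta|S(s)|\le\Delta e^\Delta\prod_lM(s^l)=\theta M(s)$. Hence
$$(1-\theta)M\le h\le(1+\theta)M.\tag{10}$$

Put
$$\omega(s):=c_0\mathbf 1\{x=0\}+c_1\prod_lh(s^l),\qquad H(z):=\sum_s\frac{h(s)z^{|s|}}{\mathrm{aut}(s)}.$$
Cayley's formula gives $\sum_{|s|=j}1/\mathrm{aut}(s)=j^{j-1}/j!\le e^j$. Since $\kappa<1/e$, the series $H$ converges on a disk of radius greater than $1$, uniformly in $(c_0,c_1)$. The exponential formula [11] gives
$$\sum_s\frac{\omega(s)z^{|s|-1}}{\mathrm{aut}(s)}=c_0+c_1e^{H(z)}.\tag{11}$$

The one-vertex tree shows that $H'(1)\ge(1-\theta)\kappa=\gamma$. So the continuous map
$$(c_0,c_1)\mapsto\Big(1-\frac{\gamma}{H'(1)},\ \frac{\gamma e^{-H(1)}}{H'(1)}\Big)$$
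sends the triangle of allowed pairs into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point $c_1>0$, and (11) is the generating function of a random variable $\xi$ with mean $\gamma$. This variable has an exponential moment, and takes each of the values $0$ and $1$ with positive probability.

**The random city.** Let $\rho_v:=a$ for $v\in C$ and $\rho_v:=\eta$ otherwise. Draw the pair $(C,F)$ with probability proportional to
$$W(C,F):=e^{-ak-\eta m}\prod_{i\notin C}\rho_{F(i)}\,\omega(s_i),\tag{12}$$
except that $W:=0$ if some cycle of $F$ consists of criminals only. Skeletons depend only on $C$ and the gang's tips. So, given these, the innocent tips are independent with $p_v\propto\rho_v$, as the model requires.

There are $k!/\prod_i\mathrm{aut}(s_i)$ ways for $k$ given criminals to form prescribed skeletons with $k$ non-root vertices in total. The total weight of the pairs with $|C|=k$ is therefore
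$$n!\cdot\frac{e^{-(ak+\eta m)}(ak+\eta m)^m}{m!}\cdot\mathsf P(\xi_1+\dots+\xi_m=k),$$
where the $\xi_i$ are independent copies of $\xi$.

At $k=\lfloor\alpha n\rfloor$, we have $k=\gamma m+O(1)$ and $ak+\eta m=m+O(1)$. Stirling's formula and the local central limit theorem [12] show that the last two factors are then each of order $n^{-1/2}$.

If $|k-\alpha n|>n^{2/3}$, then $|k-\gamma m|>n^{2/3}$. The middle factor is at most $1$, and the last is $e^{-\Omega(n^{1/3})}$ by Bernstein's inequality.

So with probability $1-o(1)$, the size $k$ is admissible and the rates are $m\rho_v/(ak+\eta m)=\rho_v+o(1)$.

**An identity on trees.** Let $T$ be a finite rooted tree with subtrees $T^1,\dots,T^d$ below its root. Consider labelings of its vertices as criminal or innocent. Weight each labeling as in (12), with every non-root vertex suggesting its parent and no factor for the root's tip.

Let $I(T)$ be the total weight of the labelings with an innocent root. For a function $g$ on skeletons, let $Z_g(T)$ be the total weight of those with a criminal root, each multiplied by $g$ of the root's skeleton. Note that $Z_g$ is linear in $g$. Summing over the labels of the root's children gives
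$$I(T)=e^{-\eta}\Big[c_0\prod_l\eta I(T^l)+c_1\prod_l\big(\eta I(T^l)+Z_h(T^l)\big)\Big],$$
$$Z_S(T)=e^{\Delta-a}\Big[c_0\prod_l\big(aI(T^l)-\Delta Z_S(T^l)\big)+c_1\prod_l\big(aI(T^l)+Z_M(T^l)\big)\Big],$$
$$Z_M(T)=\kappa e^{-a}\prod_l\big(aI(T^l)+Z_M(T^l)\big).$$

Recall that $a-\Delta=\eta$ and $Z_h=Z_M+\Delta Z_S$. If $Z_S(T^l)=I(T^l)$ for all $l$, the first two right sides therefore agree term by term. By induction, $Z_S=I$ on every tree.

In particular, $\eta I+Z_h=aI+Z_M$. Dropping the $c_0$ term from $I(T)$ yields
$$I(T)\ge\frac{c_1e^\Delta}{\kappa}Z_M(T)\ge c_1Z_M(T).\tag{13}$$

**Every house remains in doubt.** Fix any $F$ and any house $v$, and delete the tip of $v$. No remaining tip joins $T_v$ to its complement. So the weight of a labeling becomes the product of its weight on $T_v$ and its weight on the complement. Now restore the tip.

If $v$ is innocent, the weight is multiplied by $\rho_{F(v)}\ge\eta$.

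If $v$ is a criminal with skeleton $s'$, then either $W=0$, or $s'$ becomes attached to the skeleton of one innocent $i$. If it is attached at the root, $\omega(s_i)$ is multiplied by at most $h(s')$. Otherwise, one factor $h(s^l)$ of $\omega(s_i)$ is replaced by the value of $h$ at a tree with $|s^l|+|s'|$ vertices. In both cases, (10) shows that the weight is multiplied by at most $2M(s')/(1-\theta)$.

These bounds hold whether or not $v$ lies on a cycle. Summing over labelings and using (13),
$$\frac{\mathsf P(v\in C\mid F)}{\mathsf P(v\notin C\mid F)}\le\frac{2Z_M(T_v)}{(1-\theta)\,\eta\,I(T_v)}\le K:=\frac{2}{(1-\theta)\,\eta\,c_1}.$$
The constant $K$ does not depend on $n$, $F$ or $v$. So every rule errs with probability at least $1/(1+K)$ in this random city. The city is admissible with probability $1-o(1)$, whence $\mathrm{err}_n\ge1/(1+K)-o(1)$. □

### Proof of Theorem 3

Let $J:=\lfloor a\rfloor+1\ge2$ and $\ell:=\lfloor\alpha n/J\rfloor$. Partition the houses into $J+1$ blocks of size $\ell$, one spare house, and a last block containing the rest. This is possible because $\alpha<1/2$.

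Choose one of the first $J+1$ blocks uniformly at random as a decoy, and let the other $J$ form the gang. Give the criminals rate $a$ and the spare house rate $0$. Give all other houses a common rate $\eta_n$, which tends to $1-a\gamma<b$.

To each of the $J+2$ blocks, the gang sends an independent number of tips, uniform on $\{1,\dots,\lceil n^{2/3}\rceil\}$. It sends $\lfloor(a-\eta_n)\ell\rfloor$ further tips to the decoy, and the remainder to the spare house. It has enough tips because $J>a$. Tips sent to a block are independent and uniform within it. Those sent to a criminal block come from another criminal block, so no criminal suggests their own house.

Without the uniform summands, the block totals have standard deviations $O(\sqrt n)$, and their means agree up to $O(1)$ for all choices of the decoy. With the uniform summands, the laws of the vector of totals are therefore within $o(1)$ in total variation. Given the totals, the counts are independent uniform multinomials within the blocks, whichever block is the decoy.

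Hence the counts are asymptotically independent of the decoy. Every house is innocent with probability at least $1/(J+1)\ge1/(a+2)$, and the claim follows. □

## 4 Numerical Examples

We evaluate the formulas above; no simulations are involved. The table shows the iteration $N\mapsto e^{(a-1)(N+1)}$, which is $g_2$ at $\gamma=0$ written in terms of $N=2R-1$.

| Step | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $a=1.2$ | 1 | 1.49 | 1.65 | 1.70 | 1.72 |
| $a=1.5$ | 1 | 2.72 | 6.42 | 40.8 | $1.2\times10^9$ |

Now suppose there is one criminal for every hundred innocents, so that $\gamma=0.01$, and let $A=3$.

(a) Take $a=1.2$ and $b=1$. Then $\gamma+\Delta e^\Delta\approx0.272<1/e$, so no rule has vanishing error.

(b) Take $a=2$ and $b=1.99$. As many as 98% of the honest tips may be wrong, and every counting rule has worst-case error at least $1/4-o(1)$. With signed tips, the error tends to zero.

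The gap $a-b$ is twenty times larger in (a) than in (b), yet only (b) allows reliable detection.

## 5 Conclusions and Discussion

Against a gang that forms a small fixed fraction of the city, reliable detection is governed by the number of honest tips each criminal expects. The critical value is $a_c=1.278\ldots$, and the size of a fixed positive gap between accuracy and prejudice plays no role in it.

**Speed of Convergence.** Our rule is selected by compactness and relies on very rare patterns of tips. We prove no rate of convergence, and the required cities may be enormous. The rule marks a limit of what is possible and is not a practical procedure.

**Intermediate Gangs.** The threshold is exact only in the limit $\alpha\to0$, taken after $n\to\infty$. At a given $\alpha$, a range remains between the two parts of Theorem 2. We also leave open the case $a=a_c$.

**Leaks and Geography.** The product formula (2) uses two assumptions: the gang does not see the honest tips, and all innocents share one distribution. Finding the corresponding limits for a gang with access to the tip line, or under the geographic dependency of [1], remains open.
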